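# The Exact Last-Iterate Rate of Mirror Descent Dynamics in the Routing Game

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how fast heterogeneous mirror descent dynamics approach equilibrium in the routing game, as measured by the delay that players could save by switching paths. Let $\Gamma$ be the cumulative learning rate of the slowest population. Convex analysis bounds this Nash gap by $O(1/\sqrt\Gamma)$, and we show that this bound is tight for Hedge in convex potential games, even with two populations and two actions each. Routing games are almost quadratically faster. On every network, the Nash gap and the error in the edge delays are $O(\log\Gamma/\Gamma)$ at every iteration. This holds uniformly over a class of delay functions that includes all piecewise polynomials of bounded complexity, with no strong convexity or nondegeneracy assumption. The rate is exact, logarithm included, and the constant must grow exponentially with the size of the network.**

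## I. INTRODUCTION

The Nash equilibria of a routing game minimize a convex potential [3], so learning dynamics are usually analyzed through that potential. Players, however, observe delays. What matters to them is whether, on the current day, some other path is noticeably faster than their own.

In [5], Blum et al. show that under no-regret learning, the flow is an approximate equilibrium on most days. In [9], Krichene, Krichene and Bayen let each population run its own mirror descent, with its own learning rates, and prove convergence of the actual sequence of flows to the set of equilibria. For rates $\Theta(t^{-\alpha_k})$ and bounded Bregman divergences, they bound the excess potential by $O(t^{-\min_k\min(\alpha_k,1-\alpha_k)})$. They leave the true rate open, and remark that their analysis applies to all convex potential games.

For a small common learning rate, the excess potential is known to be $O(1/\Gamma_t)$, where $\Gamma_t$ is the sum of the learning rates [1], [4], [10]. By smoothness, the Nash gap is then $O(1/\sqrt{\Gamma_t})$. The square root can be avoided for Euclidean projected gradient descent with a common step, because the length of its steps is monotone [2]. That argument does not apply to Hedge. In [13], Vu et al. obtain an excess potential of $O(1/t^2)$, but they do so by replacing Hedge with an accelerated algorithm that all populations must follow. For zero-sum games, Cai et al. [6] show that the long memory of optimistic Hedge rules out any last-iterate rate that is uniform over payoffs.

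In this paper, we determine the rate for the dynamics of [9] with separable mirror maps. Theorem 1 in Section III shows that on every network,
$$\mathrm{Gap}(x^{(t)})=O\!\left(\frac{\log \Gamma_t}{\Gamma_t}\right),$$
uniformly over a large class of delays. For rates $\Theta(t^{-\alpha_k})$, this is $O(t^{-(1-\max_k\alpha_k)}\log t)$. To our knowledge, no uniform bound better than $O(1/\sqrt{\Gamma_t})$ was known for Hedge, even with affine delays and a common rate. In Section IV, we show that the new bound is exact, and that it is false for convex potential games in general.

The proof replaces the potential, at each level of accuracy, by a polyhedral function whose slopes come from a finite list that does not depend on the delays. Two ideas are borrowed. Polyhedral barriers adapted to a hyperplane arrangement come from the study of persistence in chemical reaction networks, see [7]. Showing that only boundedly many scales can be troublesome, with a bound that depends on the constraint matrix, is the method of Tardos [11] and of Vavasis and Ye [12].

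### A. The routing game

A *network* consists of a directed graph with edge set $E$ and finitely many populations. Population $k$ has a mass $m_k>0$, and chooses from the set $\mathscr P_k$ of simple paths between its source and its destination. Let $\mathscr P$ be the disjoint union of the $\mathscr P_k$. For $S\subset\mathscr P$, write $x(S)=\sum_{p\in S}x_p$ and $S^c=\mathscr P\setminus S$. The set of mass distributions is
$$\Delta=\{x\in\mathbb R_+^{\mathscr P}: x(\mathscr P_k)=m_k\ \text{ for all }k\}.$$

The edge masses are $\phi=Mx$, where $M$ is the edge-path incidence matrix. Each edge has a continuous nondecreasing delay $c_e$. We write $c(x)=(c_e(\phi_e))_{e\in E}$, and the loss of path $p$ is $\ell_p(x)=\sum_{e\in p}c_e(\phi_e)$. The loss vector is the gradient of the convex potential $f(x)=\sum_e\int_0^{\phi_e}c_e$, whose minimum over $\Delta$ is denoted $f^*$.

### B. Nash equilibria and the Nash gap

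The Nash gap of $x$ is
$$\mathrm{Gap}(x)=\sum_k\sum_{p\in\mathscr P_k}x_p\Big(\ell_p(x)-\min_{q\in\mathscr P_k}\ell_q(x)\Big).$$
It vanishes exactly at the Nash equilibria. Fix an equilibrium $x^*$. The delays $c^*=c(x^*)$ do not depend on this choice. For $p\in\mathscr P_k$, define the reduced loss $r_p=\ell_p(x^*)-\min_{q\in\mathscr P_k}\ell_q(x^*)$. With $n=|E|$, we have
$$\Big|\ell_p(x)-\min_{q\in\mathscr P_k}\ell_q(x)-r_p\Big|\le n\|c(x)-c^*\|_\infty. \tag{1}$$
We will use the following sets of approximate equilibria:
$$\mathscr X(\delta)=\{x\in\Delta:\ \|c(x)-c^*\|_\infty\le\delta,\ \text{ and } x_p=0\text{ whenever }r_p>\delta\}.$$

### C. Doubling delays

Fix a constant $B\ge1$.

**Definition 1 (Doubling functions and ramps).** *A continuous nondecreasing function is doubling on an interval if, for any two adjacent subintervals of equal length, its increment on either one is at most $B$ times its increment on the other. A ramp is a continuous function on $\mathbb R$ which is doubling on a compact interval and constant on each side of it.*

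Every nondecreasing polynomial of degree at most $d$ is doubling, with $B$ depending only on $d$. Indeed, $\int_0^1|P|$ and $\int_1^2|P|$ are equivalent norms on the polynomials $P$ of degree less than $d$. Constants, powers $a+bu^\beta$ and increasing bi-Lipschitz functions are also doubling, for suitable $B$.

If the interval is cut into $2^j$ equal parts, then by induction each part carries a fraction of the total increment in the range
$$\big[(1+B)^{-j},\ (B/(1+B))^{j}\big]. \tag{2}$$
Hence, for $a<b$, the doubling functions from $[0,1]$ onto $[a,b]$ are strictly increasing, and form a compact set in the uniform norm.

## II. MIRROR DESCENT DYNAMICS

At each iteration $t\geq1$, population $k$ performs the update
$$x^{k,(t+1)}=\underset{z\ge0,\ z(\mathscr P_k)=m_k}{\arg\min}\ \big\langle\ell^k(x^{(t)}),z\big\rangle+\frac1{\eta^k_t}D_{\psi_k}\big(z,x^{k,(t)}\big),$$
where $\eta_t^k>0$ and $D_{\psi_k}$ is the Bregman divergence of $\psi_k$. Let
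$$\eta_t=\min_k\eta_t^k,\qquad \Gamma_t=\sum_{\tau<t}\eta_\tau .$$
We make three assumptions.

- **(A1)** On the range of feasible edge masses, each $c_e$ is $B$-Lipschitz with values in $[0,B]$. This range splits into at most $B$ intervals, on each of which $c_e$ is doubling.
- **(A2)** $\psi_k(z)=\sum_ph_k(z_p)$, where $h_k$ is continuous on $[0,m_k]$ and $1/B\le h_k''(u)\le B/u$ on $(0,m_k]$.
- **(A3)** $\eta^k_\tau/\eta_\tau\le B\,\eta_t^k/\eta_t$ for all $k$ and all $\tau\le t$.

Assumption (A1) allows flat pieces and arbitrarily small slopes. Assumption (A2) covers Hedge, where $h(u)=u\log u$, and projected gradient descent, where $h(u)=u^2/2$. Assumption (A3) covers arbitrary constant rates, and rates $\Theta(t^{-\alpha_k})$ with unrelated exponents.

The *depth* of a path $p\in\mathscr P_k$ is $d_p(x)=h_k'(m_k)-h_k'(x_p)\ge0$. We assume that $H=\max_pd_p(x^{(1)})$ is finite. For Hedge started from the uniform distribution, $H=\max_k\log|\mathscr P_k|$.

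**Conventions.** A delay satisfying (A1) is a sum of at most $B$ ramps. Replacing each edge by that many edges in series does not change the dynamics, so in the proofs of Sections II and III we assume that *each $c_e$ is a ramp*. The letter $C$ denotes constants, at least 1, which depend only on the network and on $B$. Distances in $\Delta$ are in the norm $\|\cdot\|_1$.

**Lemma 1 (One step of mirror descent).** *Consider one step $x\to x^+$ of population $k$, with rate $\eta$ and losses $\ell_p$. There is a threshold $\lambda\in[\min_p\ell_p,\max_p\ell_p]$ such that, for all $p\in\mathscr P_k$,*

*(i) $x_p-x_p^+$ is zero or has the sign of $\ell_p-\lambda$, and $|x_p-x_p^+|\le B\eta|\ell_p-\lambda|$;*

*(ii) if $n\eta\le1$, then $|x_p-x_p^+|\ge\frac{\eta}{2B}|\ell_p-\lambda|\max(x_p,x_p^+)$;*

*(iii) $d_p(x^+)\le d_p(x)+\eta(\ell_p-\lambda)$.*

*Proof.* The optimality conditions give a $\lambda$ such that
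$$h_k'(x_p^+)=\max\{h_k'(0),\ h_k'(x_p)-\eta(\ell_p-\lambda)\},$$
where $h_k'(0)$ may be $-\infty$. Conservation of mass forces $\lambda$ into the stated interval. This formula gives (iii), and it gives (i) because $h_k''\ge1/B$.

For (ii), let $m=\max(x_p,x_p^+)$. If $|x_p-x_p^+|\ge m/2$, the claim follows from $|\ell_p-\lambda|\le nB$. Otherwise both masses exceed $m/2$, and $\eta|\ell_p-\lambda|=|h_k'(x_p^+)-h_k'(x_p)|\le\frac{2B}{m}|x_p-x_p^+|$. ∎

## III. CONVERGENCE RATE OF MIRROR DESCENT DYNAMICS

### A. Polyhedral approximation of separable functions

A *polyhedral function* is the maximum of finitely many affine functions, called its pieces. A piece is *active* wherever it attains the maximum. In the next lemma, the tolerance depends on the approximating slope itself, as in Cousin's covering lemma, and it need not be continuous or bounded away from zero.

**Lemma 2 (A universal finite set of slopes).** *Let $\omega:[-R,R]^N\to(0,\infty)$ be any function. There is a finite set $\mathscr S\subset[-R,R]^N$ with the following property. For any ramps $u_1,\dots,u_N$ with values in $[-R,R]$, there is a polyhedral function on $\mathbb R^N$, with slopes in $\mathscr S$, such that whenever a piece with slope $s$ is active at $y$,*
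$$\max_i|u_i(y_i)-s_i|<\omega(s). \tag{3}$$

*Proof.* We first fix a box $Q=\prod_i[a_i,b_i]$ and consider only ramps with ranges exactly $[a_i,b_i]$. We prove the claim for every $\omega$, with $\mathscr S\subset Q$, by induction on $N$. The case $N=0$ is trivial. A coordinate with $a_i=b_i$ can be given slope $a_i$ and dropped, so assume $a_i<b_i$ for all $i$. After a translation and a common rescaling of the variables, $u_i$ is doubling on $[0,w_i]$ and constant on each side, with $\max_iw_i=1$.

*Reduction to a compact domain.* Decrease $\omega(s)$ so that it is at most each nonzero number among the $|s_i-a_i|$ and $|s_i-b_i|$. It then suffices to obtain (3) on $I=\prod_i[0,w_i]$. Indeed, let $\bar y$ be the projection of $y$ on $I$. By (3), a piece active at $\bar y$ has $s_i=b_i$ where $y_i>w_i$, and $s_i=a_i$ where $y_i<0$. No piece increases more than this one from $\bar y$ to $y$. So every piece active at $y$ is active at $\bar y$, where the ramps take the same values.

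*A local construction.* The system of ramps is described by the widths $w_i$ and the shapes $v_i(\xi_i)=u_i(w_i\xi_i)$, $\xi_i\in[0,1]$. If we allow zero widths, these parameters range over a compact set. It is therefore enough to find one finite set of slopes that works in a neighborhood of a given parameter $(\bar w,\bar v)$.

Let $J=\{i:\bar w_i>0\}$, which is nonempty, and let $J'$ be its complement. For $s\in Q_J$, apply the induction hypothesis to $\omega(s,\cdot)$ on $Q_{J'}$. This gives a finite set $\mathscr S_s$ and, for each system of ramps, a polyhedral function $V_s(y_{J'})$, which we normalize by $V_s(0)=0$. Let $\omega_s=\min_{s'\in\mathscr S_s}\omega(s,s')$. On $I$ we have $|V_s|\le R\sum_{i\in J'}w_i$, which tends to zero as the parameter tends to $(\bar w,\bar v)$. Define
$$F(y_J)=\sum_{i\in J}\int_0^{y_i}u_i,\qquad D_s=F-\langle s,\cdot\rangle-\min_{I_J}\big(F-\langle s,\cdot\rangle\big).$$

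View $D_s$ as a function of $\xi\in[0,1]^J$. As the parameter tends to $(\bar w,\bar v)$, it converges uniformly to a continuous function $\bar D_s\geq0$, which vanishes exactly where $\bar v_J(\xi)=s$. Choose $\beta_s>0$ such that
$$\bar D_s(\xi)\le2\beta_s\ \Longrightarrow\ \|\bar v_J(\xi)-s\|_\infty<\omega_s/2 .$$
The open sets $\{\bar D_s<\beta_s/2\}$ cover $[0,1]^J$. Take a finite subcover, indexed by $s\in T$, and set
$$\hat U=\max_{s\in T}\,\big(F-D_s+\beta_s+V_s\big).$$
Since $F-D_s$ is affine with slope $s$, this function is polyhedral, with slopes in the finite set $\{(s,s'):s\in T,\ s'\in\mathscr S_s\}$.

Near $(\bar w,\bar v)$, we have $|D_s-\bar D_s|+|V_s|<\beta_s/2$ and $\|v_J-\bar v_J\|_\infty<\omega_s/2$ for all $s\in T$. By the covering property, $\hat U>F$ on $I$. An active term therefore satisfies $\bar D_s<2\beta_s$, so $|u_i(y_i)-s_i|<\omega_s$ for $i\in J$. For $i\in J'$, the bound (3) holds by the choice of $V_s$. This completes the induction.

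*Varying the box.* For a box $Q$, use the result just proved with $\omega/2$. Ramps whose ranges are close to the sides of $Q$ can be mapped affinely onto these sides. If the ranges are close enough, this changes their values by less than $\min_{\mathscr S}\omega/2$. So $\mathscr S$ works for all boxes near $Q$, and we conclude by compactness of the set of boxes. ∎

### B. A polyhedral potential at each scale

Fix a scale $\delta>0$. We magnify the delays around their equilibrium values, by defining the ramps
$$u_e(\phi_e)=\max\Big\{-1,\ \min\Big\{1,\ \frac{c_e(\phi_e)-c_e^*}{\delta}\Big\}\Big\}.$$
In each population, sort the numbers $r_p/\delta$, the smallest of which is $0$. Shorten to $2n$ every gap between consecutive numbers that exceeds $2n$, and call the resulting numbers $b_p$. Then $0\le b_p\le\min(r_p/\delta,\,2n|\mathscr P|)$, and $b_p=r_p/\delta$ whenever $b_p<2n$.

For $s\in\mathbb R^E\times\mathbb R^{\mathscr P}$, let $\pi_p(s)=s_p+\sum_{e\in p}s_e$. The magnified losses are $g_p(x)=\pi_p(u(Mx),b)$. Paths will only be compared within a population. If $\|c(x)-c^*\|_\infty\le\delta$, then
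$$g_p(x)>g_q(x)\ \Longrightarrow\ \ell_p(x)-\ell_q(x)\ge\delta\,\big(g_p(x)-g_q(x)\big). \tag{4}$$
Indeed, equality holds if no gap between $p$ and $q$ was shortened. Otherwise $|b_p-b_q|\ge2n$, so $b_p>b_q$, and $b_p-b_q\le(r_p-r_q)/\delta$.

Let $\mathscr L$ be the finite list of linear forms made of the coordinates of $s$ and the differences $\pi_p(s)-\pi_q(s)$.

We will use Hoffman's bound [8]: the distance from $x$ to a nonempty polyhedron $\{y:Gy\le h\}$ is at most $C_G\|(Gx-h)_+\|$, where $C_G$ does not depend on $h$.

**Lemma 3 (Polyhedral potential).** *Let $a\in(0,1/4]$. There are $\gamma\in(0,a]$ and a finite set of slopes, depending only on the network, $B$ and $a$, such that the following holds. For every $\delta$, there is a polyhedral function $\hat U$ on $\mathbb R^E\times\mathbb R^{\mathscr P}$ with slopes in this set which, with $U(x)=\hat U(Mx,x)$, satisfies:*

*(i) Let a piece with slope $s$ be active at $(\phi,z)$, let $v=(u(\phi),b)$, and let $\Lambda\in\mathscr L$. Either $\Lambda(s)=0$ and $|\Lambda(v)|\le a$, or $\Lambda(s)$ and $\Lambda(v)$ have the same sign and absolute values at least $2\gamma$.*

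*(ii) $\mathscr X\big(\gamma\delta/(n+1)\big)\subset\arg\min_\Delta U\subset\mathscr X(a\delta)$.*

*Proof.* Let $\omega_0(s)$ be the minimum of $a$ and the nonzero values $|\Lambda(s)|$, $\Lambda\in\mathscr L$. Apply Lemma 2 with $\omega=\omega_0/(2n+4)$ to the ramps $u_e$ and the constants $b_p$. Each form has at most $n+2$ nonzero coefficients, all $\pm1$, so $|\Lambda(v)-\Lambda(s)|\le\omega_0(s)/2$. This gives (i) with $\gamma=\min_{\mathscr S}\omega_0/4$.

Let $z\in\mathscr X(\gamma\delta/(n+1))$, and take a piece active at $z$. If $z_p>0$, then $g_p(z)-g_q(z)\le\gamma$ for all $q$, so $\pi_p(s)\le\pi_q(s)$ by (i). Thus $z$ minimizes this piece over $\Delta$, and hence it minimizes $U$. In particular, $x^*$ minimizes $U$.

Now let $z$ be any minimizer. A piece active at $(z+x^*)/2$ is active at both $z$ and $x^*$. By (i) at $x^*$, its slope satisfies $s_e=0$ for all $e$, $s_p\ge0$ for all $p$, and $\sum_ps_px_p^*=0$. Hence $\sum_ps_pz_p=0$. By (i) at $z$, we get $|u_e|\le a$ for all $e$, and $b_p\le a$ whenever $z_p>0$. So $z\in\mathscr X(a\delta)$. ∎

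A piece $A$ of $U$ has gradient $\pi=\pi(s)$. We say that $A$ is *sound* at step $t$ if
$$\pi_p>\pi_q\ \Longrightarrow\ \ell_p(x^{(t)})-\ell_q(x^{(t)})\ge\gamma\delta .$$

**Lemma 4 (Sound pieces decrease).** *Suppose that $\|c(x^{(t)})-c^*\|_\infty\le\delta$, and that $n\eta_t^k\le1$ for all $k$. Let $A$ be active at some point of $\Delta$ within distance $\gamma\delta/(nB)$ of $x^{(t)}$. Then $A$ is sound at step $t$. Moreover, there is a set $S\subset\mathscr P$, made of one nonempty level set of $\pi$ in each population, such that*
$$A(x^{(t)})-A(x^{(t+1)})\ge\frac{\gamma^2}{2B}\,\eta_t\,\delta\;x^{(t+1)}(S^c).$$

*Proof.* Over the stated distance, $g_p-g_q$ changes by at most $\gamma$. Soundness then follows from Lemma 3(i) and (4).

In each population, choose a path $o$ whose loss is closest to the threshold $\lambda$ of Lemma 1, and take the level set $\{p:\pi_p=\pi_o\}$. If $\pi_p>\pi_o$, then $\ell_p\ge\ell_o+\gamma\delta$, so $\ell_p-\lambda\ge\gamma\delta/2$ by the choice of $o$. The case $\pi_p<\pi_o$ is symmetric. The population contributes $\sum_p(\pi_p-\pi_o)(x_p^{(t)}-x_p^{(t+1)})$ to the decrease of $A$. By Lemma 1, each term with $p\notin S$ is at least $2\gamma\cdot\frac{\eta_t}{2B}\cdot\frac{\gamma\delta}{2}\,x_p^{(t+1)}$. ∎

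### C. Stages

We use Lemma 3 twice at each scale. With $a=1/4$, it gives a coarse potential $U^0$ and a constant $\gamma_0$. Let $\varepsilon=\gamma_0/(n+1)$. With $a=\varepsilon/2$, it gives a fine potential $U$ and a constant $\gamma\le\gamma_0$. Thus
$$\mathscr X(\varepsilon\delta)\subset\arg\min_\Delta U^0\subset\mathscr X(\delta/4),\qquad \arg\min_\Delta U\subset\mathscr X(\varepsilon\delta/2). \tag{5}$$
The coarse potential will confine the trajectory, and the fine one will measure its progress. Since their slopes come from fixed finite sets, their Lipschitz constants and all related Hoffman constants are at most $C$.

Fix a horizon $T$, and let $\Gamma=\Gamma_T$ and $\sigma=\Gamma^{-2}$. Throughout, $\Gamma$ exceeds a large enough constant, and all learning rates are below a small enough constant $\bar\eta$.

Let $\delta_j=2^{-j}nB/\varepsilon$. Stage $0$ begins at $t_0=1$; note that $\mathscr X(\varepsilon\delta_0)=\Delta$. Stage $j\geq1$ begins at the first time $t_j>t_{j-1}$ such that
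$$\mathrm{dist}\big(x^{(t_j)},\mathscr X(\varepsilon\delta_j)\big)\le\sigma .$$
We only analyze stages with $\delta_j\ge1/\Gamma$, for which $\sigma/\delta_j\le1/\Gamma$ is small.

**Lemma 5 (Confinement).** *Let $\delta=\delta_j$. For all $t\ge t_j$,*
$$\|c(x^{(t)})-c^*\|_\infty\le\frac\delta2,\qquad \sum_{p:\,r_p>\delta}x_p^{(t)}\le C\sigma,\qquad \|x^{(t+1)}-x^{(t)}\|_1\le\frac{\gamma\delta}{2nB}.$$

*Proof.* By (5), $U^0(x^{(t_j)})\le\min_\Delta U^0+C\sigma$. We prove by induction that $U^0(x^{(t)})\le U^0(x^{(t_j)})$.

If this holds at time $t$, then by Hoffman's bound and (5), $x^{(t)}$ is within $C\sigma$ of $\mathscr X(\delta/4)$. This gives the first two claims. Paths with $r_p>\delta$ can lose at most $C\sigma$ of mass in total. By (1) and Lemma 1(i), each other path loses at most $B\bar\eta(n+1)\delta$. This gives the third claim. Lemma 4 now applies to a piece $A$ of $U^0$ active at $x^{(t+1)}$, so $U^0(x^{(t+1)})=A(x^{(t+1)})\le A(x^{(t)})\le U^0(x^{(t)})$. ∎

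### D. The duration of a stage

Let $\delta(t)$ be the scale of the stage that contains $t$. Define the *work* of step $t$ as $\eta_t\delta(t)$, which is at most 1, and let
$$W(t)=\sum_{\tau<t}\eta_\tau\,\delta(\tau).$$
Our goal is to show that $W(T)\le C(H+\log\Gamma)$. Only steps $t<T$ are counted.

Fix a stage, with scale $\delta$ and fine potential $U$, and let $U^*=\min_\Delta U$. For each step $t$ of the stage, choose a piece $A_t$ active at $x^{(t+1)}$. Let $S_t$ be the set given by Lemma 4, and let $\mu_t=x^{(t+1)}(S_t^c)$. Then
$$U(x^{(t)})-U(x^{(t+1)})\ge\eta_t\,\delta\,\mu_t/C. \tag{6}$$
Call step $t$ *interior* if time $t+1$ belongs to the same stage. At most one step of a stage is not interior. By (5) and Hoffman's bound, an interior step satisfies
$$U(x^{(t+1)})-U^*\ge\sigma/C. \tag{7}$$

**Lemma 6 (Almost all stages are short).** *All stages, with at most $C$ exceptions, have total work at most $C$.*

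*Proof.* Let $Z_e$ be the closed interval on which $c_e=c_e^*$. Each edge has two *sides*, above and below $Z_e$, with *heights* $|c_e(\pm\infty)-c_e^*|$. A side of height at least $\delta$ has a *width* $w(\delta)$: the distance from $Z_e$ to the nearest point of that side where $|c_e-c_e^*|=\delta$. The Lipschitz bound and (2) give three facts.

- (a) $w(\delta)\ge\delta/B\ge\sigma$.
- (b) A point of the side with $\gamma\delta\le|c_e-c_e^*|<\delta$ lies at a distance between $w(\delta)/C$ and $w(\delta)$ from $Z_e$.
- (c) $w$ is increasing, and $w(\delta/(1+B))\le w(\delta)/2$.

We first discard the stages in which some height or some $r_p$ lies in $[\gamma\delta,\delta]$. There are at most $C$ of them. Consider an interior step of a remaining stage. Write $x=x^{(t+1)}$, $\phi=Mx$, $S=S_t$ and $\mu=\mu_t$, and let $s$ be the slope of $A_t$. We look for a number $w$, equal to $\sigma$ or to one of the widths, such that
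$$U(x)-U^*\le Cw\qquad\text{and}\qquad\mu\ge w/C. \tag{8}$$

By Lemma 3(i), $s_p\ge0$ for all $p$. Also, $s_p>0$ implies $r_p\geq2\gamma\delta$, hence $r_p>\delta$. By Lemma 5, the mass $\mu'$ on the paths with $s_p>0$ is at most $C\sigma$.

Let $\bar\phi_e$ be the projection of $\phi_e$ on $Z_e$. On the segment from $(\bar\phi,x^*)$ to $(Mx^*,x^*)$, all the $u_e$ vanish, so all active pieces have zero edge slopes. Hence $\hat U(\bar\phi,x^*)=U^*$. Evaluating our piece at $(\bar\phi,x^*)$ gives
$$U(x)-U^*\le C\sum_{e:\,s_e\ne0}\mathrm{dist}(\phi_e,Z_e)+C\mu'. \tag{9}$$

*Case 1: $s_e=0$ for all $e$.* Then $\pi_p=s_p$. In each population, $S^c$ contains either all paths with $s_p>0$ or all paths with $s_p=0$, and the latter carry most of the mass. So $\mu\ge\mu'$. By (7) and (9), $\mu'\ge\sigma/C$. Thus (8) holds with $w=\sigma$.

*Case 2: some $s_e\ne0$.* For each such edge, $u_e(\phi_e)$ has the sign of $s_e$, and $2\gamma\le|u_e(\phi_e)|\le1/2$. The side containing $\phi_e$ has height at least $2\gamma\delta$, hence more than $\delta$. Let $w$ be the largest width of these sides. The first half of (8) follows from (9), (a) and (b).

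For the second half, define
$$Y=\Big\{z\in\Delta:\ s_e\big(c_e((Mz)_e)-c_e^*\big)\le0\ \ \forall e,\quad z_p=0\text{ if }s_p>0\Big\},\qquad \nu=\min_{z\in Y}z(S^c).$$
The set $Y$ contains $x^*$. It is a polyhedron, because each edge constraint is either void or compares $(Mz)_e$ with an endpoint of $Z_e$. The point $x$ violates these constraints by at most $Cw$, so Hoffman's bound gives $\nu\le\mu+Cw$.

On the other hand, for $z\in Y$, every term in
$$\langle\pi,x-z\rangle=\sum_es_e\big(\phi_e-(Mz)_e\big)+\sum_ps_p(x_p-z_p)$$
is nonnegative, and by (b) one of them is at least $w/C$. Since $\pi$ is constant on $S$ within each population, the left side is at most $C(\mu+z(S^c))$. So for some constant $C_1\geq1$,
$$w/C_1\le\mu+\nu\qquad\text{and}\qquad\nu\le\mu+C_1w .$$
Therefore $\mu\ge w/(2C_1)$, unless $\nu\in[w/(2C_1),\,2C_1w]$.

The number $\nu$ depends only on the game, the set $S$ and the signs of the coordinates of $s$. It thus belongs to a list of at most $C$ numbers, and *this list does not depend on $\delta$*. By (c), there are at most $C$ stages in which a number of the list is within a factor $2C_1$ of some width. We discard these stages as well.

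In every other stage, each interior step satisfies (8) for one of at most $2n+1$ values of $w$. Fix one value. After the first step with this value, $U-U^*\le Cw$. By (6), each later step with this value decreases $U$ by at least $w/C$ times its work. The total work of these steps is therefore at most $C$. ∎

In the exceptional stages, the dynamics may have to wait for a neglected path to regain mass. The wait is controlled by the work done earlier.

**Lemma 7 (Duration of an arbitrary stage).** *The steps of any stage can be covered by a set of total work at most $C\log\Gamma$, together with at most $C$ intervals $[t',t'']$, each of work at most $C(1+H+W(t'))$.*

*Proof.* For a set $S$ that meets every population, let $U_S$ be the minimum of $U$ on the face $\Delta_S=\{x\in\Delta:x(S^c)=0\}$. The piece $A_t$ is constant on $\Delta_{S_t}$, and $x^{(t+1)}$ is within $2\mu_t$ of this face. Since $A_t\le U$, with equality at $x^{(t+1)}$,
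$$|U(x^{(t+1)})-U_{S_t}|\le C\mu_t. \tag{10}$$
If $S_t$ is the lowest level set of $\pi$ in every population, then $A_t\le U^*$ on $\Delta_{S_t}$, so $U(x^{(t+1)})-U^*\le C\mu_t$. For an interior step, (7) then gives $\mu_t\ge\sigma/C_2$, for some constant $C_2\ge1$. Call an interior step *moving* if $\mu_t\ge\sigma/C_2$, and *stalled* otherwise.

*Moving steps.* Let $\chi(v)=\sigma+\min_S|v-U_S|$. By (6) and (10), a moving step decreases $U$ by at least $\eta_t\delta\,\chi(U(x^{(t+1)}))/C$. Since $\chi$ is 1-Lipschitz,
$$\int_{U(x^{(t+1)})}^{U(x^{(t)})}\frac{dv}{\chi(v)}\ \ge\ \log\Big(1+\frac{\eta_t\delta}{C}\Big)\ \ge\ \frac{\eta_t\delta}{2C}.$$
The potential $U$ is nonincreasing during the stage, and its range has length at most $C$. The integral of $1/\chi$ over this range is at most $C\log(1/\sigma)$. So the moving steps have total work at most $C\log\Gamma$.

*Stalled steps.* Fix $S$, and let $t'\le t''$ be the first and last stalled steps of the stage with $S_t=S$. By (10),
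$$U(x^{(t'+1)})-U(x^{(t''+1)})\le C\sigma .$$
We claim that the single piece $A=A_{t''}$ is sound and nonincreasing at every step $t\in[t',t'']$. We argue by backward induction. If the claim holds for the steps after $t$, then
$$A(x^{(t+1)})\ge A(x^{(t''+1)})=U(x^{(t''+1)})\ge U(x^{(t+1)})-C\sigma .$$
By Hoffman's bound, $x^{(t+1)}$ is within $C\sigma$ of the nonempty polyhedron $\{x\in\Delta:A(x)=U(x)\}$. By Lemma 5, $x^{(t)}$ is within $\gamma\delta/(nB)$ of it. Lemma 4 gives the claim at step $t$.

Let $\pi$ be the gradient of $A$. Since step $t''$ is stalled, there is a population $k$ in which $S$ is not the lowest level set of $\pi$. Let $Q\subset\mathscr P_k$ be the nonempty set of paths on lower levels. Throughout $[t',t'']$, each path of $Q$ is faster by at least $\gamma\delta$ than each path of $\mathscr P_k\setminus Q$. Each step can therefore be assigned one of two types:

- Type I: $\ell_q-\lambda\le-\gamma\delta/2$ for all $q\in Q$.
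- Type II: $\ell_p-\lambda\ge\gamma\delta/2$ for all $p\in\mathscr P_k\setminus Q$.

In both cases the mass of $Q$ does not decrease. It is thus at most $\mu_{t''}\le\sigma$ throughout. By Lemma 1(ii), a step of type II increases it by at least $\eta_t^k\delta/C$. Hence $\sum_{\mathrm{II}}\eta_t^k\delta\le C$.

Let $q\in Q$ be a fastest path of population $k$ at time $t'$. By (1), $r_q\le n\delta$. By (1) and Lemma 5, $\ell_q-\lambda\le2n\delta(\tau)$ at every step $\tau\le t''$, including the steps of earlier stages. Summing Lemma 1(iii), we get
$$0\le d_q(x^{(t''+1)})\le H+2n\sum_{\tau<t'}\eta_\tau^k\,\delta(\tau)+2n\sum_{\mathrm{II}}\eta_t^k\delta-\frac\gamma2\sum_{\mathrm I}\eta_t^k\delta .$$
Let $\rho=\eta^k_{t'}/\eta_{t'}\ge1$. By (A3), $\eta_\tau^k\le B\rho\,\eta_\tau$ for $\tau\le t'$, and $\eta_t^k\ge\rho\,\eta_t/B$ for $t\ge t'$. Therefore
$$\frac\rho B\sum_{t=t'}^{t''}\eta_t\delta\le C\big(1+H+B\rho\,W(t')\big),$$
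which is the required bound. There are at most $2^{|\mathscr P|}$ choices of $S$. ∎

### E. Convergence of $x^{(t)}$

**Theorem 1 (Last-iterate rate).** *For every network and every $B$, there are constants $\bar\eta>0$ and $C$ with the following property. Suppose that (A1)–(A3) hold, and that all learning rates are at most $\bar\eta$. For any $T$ with $\Gamma_T\ge2$, let*
$$\theta_T=C\,\frac{H+\log\Gamma_T}{\Gamma_T}.$$
*Then*
$$\mathrm{Gap}(x^{(T)})\le\theta_T,\qquad\|c(x^{(T)})-c^*\|_\infty\le\theta_T,\qquad\sum_{p:\,r_p>\theta_T}x_p^{(T)}\le\frac{C}{\Gamma_T^2}.$$

*Proof.* For bounded $\Gamma=\Gamma_T$, the claim holds by enlarging $C$. By Lemma 5 and (1), it suffices to show that a stage of scale $\delta\in[1/\Gamma,\ C(H+\log\Gamma)/\Gamma]$ has begun by time $T$. This is clear if a stage of scale less than $2/\Gamma$ has begun.

Otherwise, at most $C\log\Gamma$ stages have begun. Apply Lemma 7 to the exceptional stages of Lemma 6. All steps before $T$ are then covered by a set of work at most $C\log\Gamma$, together with at most $C$ intervals in total. Order these intervals by their starting times, and let $W_i$ be the work of the $i$-th one. By Lemma 7,
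$$W_i\le C\Big(H+\log\Gamma+\sum_{i'<i}W_{i'}\Big).$$
Since the number of intervals is bounded, $W(T)\le C(H+\log\Gamma)$. Finally, the scales are nonincreasing, so $\delta(T)\,\Gamma\le W(T)$. ∎

**Corollary 1 (Vanishing learning rates).** *Assume (A1) and (A2), and let $\eta_t^k=\Theta(t^{-\alpha_k})$ with $\alpha_k\in(0,1)$. Then the Nash gap and the delay error are $O(t^{-(1-\max_k\alpha_k)}\log t)$, uniformly over the delays.*

*Proof.* Apply Theorem 1 from a time after which all rates are at most $\bar\eta$. By Lemma 1(iii), the depths at that time are bounded independently of the delays. ∎

We also obtain the correct exponent for the potential values, which is the question raised at the end of [9].

**Corollary 2 (Potential values).** *Fix a game whose delays are polynomials of degree at most $d$, with $d\geq1$. Under the assumptions of Theorem 1, as $\Gamma_t\to\infty$,*
$$f(x^{(t)})-f^*=O\big((\log\Gamma_t/\Gamma_t)^{1+1/d}\big),$$
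*where the constant may depend on the game. The exponent cannot be improved.*

*Proof.* By convexity, $f(x)-f^*\le\langle c(x)-c^*,Mx-Mx^*\rangle+\sum_pr_px_p$. On an edge with nonconstant delay, $|\phi_e-\phi_e^*|=O(|c_e(\phi_e)-c_e^*|^{1/d})$. For large $t$, every positive $r_p$ exceeds $\theta_t$, so the last sum is $O(\Gamma_t^{-2})$. This proves the bound.

For optimality, take a unit mass on two parallel edges with delays $u^d$ and $0$. Run Hedge from the uniform distribution with $\eta_t\le1/d$, and let $x$ be the mass on the first edge. Each step multiplies $((1-x)/x)^d$ by $e^{d\eta_tx^d}\le1+2d\eta_tx^d$, so it increases this quantity by at most $2d\eta_t$. Hence $x=\Omega(\Gamma_t^{-1/d})$, while $f-f^*=x^{d+1}/(d+1)$. ∎

## IV. EXAMPLES AND LOWER BOUNDS

In this section, all populations have unit mass and two actions. They run Hedge from the uniform distribution, with common rates $\eta_t$. For a share $x$, we write $X=\log\frac{x}{1-x}$, and likewise $Y$ for a share $y$. One step decreases $X$ by $\eta_t$ times the *loss difference*, that is, the loss of that action minus the loss of the other one.

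Our networks are built from disjoint *corridors*, each made of two edges in series. Sources and destinations are attached to the corridors, or directly to each other, by private edges with constant delays. Sources have no incoming edges and destinations have no outgoing edges, so no unintended paths arise.

### A. The logarithm is necessary

**Theorem 2 (Matching lower bound).** *There is a network with three populations such that, for any learning rates and any $T$ with $\Gamma_T\ge e^{24}$, some affine delays with coefficients in $[0,1]$ make both $\mathrm{Gap}(x^{(T)})$ and $\|c(x^{(T)})-c^*\|_\infty$ at least $\log\Gamma_T/(4\Gamma_T)$.*

*Proof.* Let $\Gamma=\Gamma_T$ and $\delta=\log\Gamma/\Gamma$. Take one corridor, with delay $c(u)=u$ on both edges. Population 1 chooses between the first edge and a direct edge of delay $0$. Population 2 does the same with the second edge. Population 3 chooses between the whole corridor and a direct edge of delay $\delta$. All other delays are zero.

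By symmetry, populations 1 and 2 have the same share $y$ in the corridor. Let $x$ be the share of population 3. The loss differences are $x+y$ for $y$, and $2(x+y)-\delta$ for $x$. Hence $X_t=2Y_t+\delta\Gamma_t$. Since $y_t\le1/2$,
$$e^{-Y_{t+1}}\ge e^{-Y_t}(1+\eta_ty_t)\ge e^{-Y_t}+\eta_t/2 .$$
Therefore $y_T\le e^{Y_T}\le2/\Gamma$, and $x_T\le e^{2Y_T}\Gamma\le4/\Gamma$.

At time $T$, the corridor is thus faster for population 3 by at least $(\log\Gamma-12)/\Gamma$, and more than half of that population avoids it. Moreover, each corridor edge has delay at most $6/\Gamma$, while its equilibrium delay is $\delta/2$. ∎

### B. Convexity of the potential is not enough

**Theorem 3 (The square-root barrier).** *There is an absolute constant $C_0$ such that, for every large $N$, there are*

*(i) a potential game with two populations, two actions each, and a convex quadratic potential with bounded coefficients;*

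*(ii) a routing game with $O(N)$ edges and affine delays with bounded coefficients,*

*each with the following property. For any non-summable rates $\eta_t\le1/3$, there is a time $t$ with*
$$4^N/2\le\Gamma_t\le C_04^N\qquad\text{and}\qquad\mathrm{Gap}(x^{(t)})\ge2^{-N}/C_0 .$$

By (i), the rate $1/\sqrt{\Gamma_t}$ is optimal for convex potential games, even in fixed dimension. By (ii), the constant of Theorem 1 must be at least $2^{\Omega(|E|)}$ on some networks.

*Proof.* Let $\epsilon=2^{-N}$ and $\zeta=1/200$. In both games, we exhibit two shares $x,y$ and a number $\kappa\in[1,26]$ such that, for all $t$,
$$|Y_t-\epsilon X_t+\epsilon^2\Gamma_t|\le2,\qquad\Big|\kappa X_t+\sum_{\tau<t}\eta_\tau\big(x_\tau+\epsilon(y_\tau-\zeta)\big)\Big|\le2. \tag{11}$$

*Game (i).* Take the potential $\frac12(x+\epsilon(y-\zeta))^2+\epsilon^2y$. Both expressions in (11) vanish, with $\kappa=1$.

*Game (ii).* We produce the small coefficient $\epsilon$ by repeated halving. Take corridors $1,\dots,N$ with edge delays $u$, and a corridor $N+1$ with edge delays $u/25$.

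For each $i=0,\dots,N$, there are two twin populations. Their first path is the whole of corridor $i$, or a direct edge if $i=0$. Their second path is one edge of corridor $i+1$, a different one for each twin. Let $\frac12+z_i$ be their common share on the first path, and let $y=\frac12-z_0$. Two more twins each choose between their own edge of corridor $N+1$, with share $x$, and a direct edge. Define
$$R_i=2z_i-z_{i-1}\quad(1\le i\le N),\qquad R=x-z_N+\epsilon(\tfrac12-\zeta).$$
Up to additive constants, these are the edge masses in the corridors. We can therefore choose bounded constant delays so that the loss differences are the partial derivatives of
$$\Phi=\tfrac12\sum_iR_i^2+\tfrac1{50}R^2+\epsilon^2y .$$
With $R_{N+1}=R/25$, these derivatives are $R_{N+1}$ for $x$, $2R_i-R_{i+1}$ for $z_i$ with $i\ge1$, and $R_1+\epsilon^2$ for $y$.

The Hessian of $\Phi$ has norm at most 9. By Pinsker's inequality, $\Phi$ is nonincreasing when $\eta_t\le1/3$. Its initial value is $1/200+o(1)$, so $|R_i|\le1/8$ at all times, for $1\le i\le N$. Hence $|z_i|\le5/16$ for $i\ge1$, and the log-odds of these populations are at most 2 in absolute value.

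Let $I_i=\sum_{\tau<t}\eta_\tau R_i$. Then $I_{N+1}=-X_t$ and $|2I_i-I_{i+1}|\le2$. By backward induction, $|I_i+2^{i-N-1}X_t|\le2$. The first part of (11) follows from $Y_t=-I_1-\epsilon^2\Gamma_t$. The second part follows, with $\kappa=25+\sum_{i=1}^N4^{i-N-1}$, by summing over time the identity
$$R+\sum_{i=1}^N2^{i-N-1}R_i=x+\epsilon(y-\zeta).$$

*Consequences of (11).* Let $V_t=\epsilon X_t$ and $G_t=\epsilon^2\Gamma_t$. Compare the second part of (11) at time $t$ and at the last time $\tau\le t$ with $x_\tau\ge\epsilon$. This gives $V_t\ge-2G_t-o(1)$ as $N\to\infty$.

Let $t_1$ be the first time with $G_t\ge1/2$. Before $t_1$, we have $Y_t\ge-4$, so $y_t-\zeta\ge0.012$. By (11),
$$-2\le V_{t_1}\le-2\beta,\qquad\text{where }\beta=10^{-4}.$$
Let $t_2$ be the first later time with $V_t\ge-\beta$. On $[t_1,t_2)$, we have $x_t\le e^{-\beta/\epsilon}\le\epsilon\zeta/4$. We also have $y_t\le e^{2-G_t}$, which is at most $\zeta/4$ once $G_t\ge9$. So for $t\in[t_1,t_2)$ with $G_t\ge10$, (11) gives
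$$52\ge\kappa(V_t-V_{t_1})\ge-11+\tfrac\zeta2(G_t-10).$$
Hence $t_2$ is finite, and $G_{t_2}$ is bounded by an absolute constant.

Between $t_1$ and $t_2$, $X$ increases by at least $\beta/\epsilon$, while $\Gamma$ increases by $O(\epsilon^{-2})$. So at some step in between, the action with share $x$ is better than the other one by $\Omega(\epsilon)$, although $x\le1/2$. The gap at that step is $\Omega(\epsilon)$. ∎

## V. CONCLUSION

We showed that heterogeneous mirror descent brings the Nash gap and the edge delays of a routing game to within $O(\log\Gamma_t/\Gamma_t)$ of equilibrium at every iteration, and that this rate is exact in the worst case. The rate does not follow from convexity of the potential, since convex potential games of the same dimension can be almost quadratically slower. It comes from the separability of the potential over the edges of a fixed network, which limits the number of scales at which the dynamics can stall.

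Two questions remain open. The constants of Theorem 1 are obtained by compactness, and we have no explicit upper bound to set against the exponential lower bound. We also do not know whether the doubling condition in (A1) can be removed, so that the theorem would cover all Lipschitz delays.
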